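# Polynomial-time agnostic learning of small neural networks against any norm-bounded adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier exposed to test-time perturbations should have nearly the smallest adversarial risk in its class. We show how to find such a classifier efficiently for ReLU networks of any fixed size, for linear classifiers with a fixed number of classes, and for functions of a fixed number of halfspaces. The inputs may follow any log-concave distribution, the labels are arbitrary, and the adversary may be constrained by any norm. For every fixed $\epsilon$, our algorithm runs in polynomial time and returns a member of the class whose adversarial risk is within $\epsilon$ of the optimum, at the full perturbation radius. It accesses the norm only through an oracle that approximately attacks *linear* classifiers. Finally, we prove that some such access is needed: any learner with this guarantee yields an approximation scheme for the dual norm.

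## 1 Introduction

Classifiers that perform well on clean data can often be defeated by small changes to their inputs [24, 13]. Adversarial training [21] and certified defenses [26] try to prevent this by minimizing an estimate of the worst-case loss. In general, neither is known to find a classifier whose adversarial risk is close to the best possible.

The statistical side of this problem is well studied [6, 23], but much less is known about computation. Montasser et al. [22] raised the question of which perturbation sets admit efficient robust learners, and under which kinds of noise. They treated halfspaces with clean or randomly flipped labels. With arbitrary labels, even halfspaces without an adversary are believed to be hard to learn unless the input distribution is restricted [7]. Under log-concave inputs, Zou et al. [28] learn halfspaces against $\ell_\infty$ perturbations up to a factor $O(d^{1/4})$ in the risk.

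In this paper, we solve the agnostic problem under log-concave inputs, for every norm and for nonlinear classifiers that depend on a fixed number of linear features.

Without an adversary, the usual method is to find a low-dimensional subspace that is relevant to the label and search inside it [9, 25]. This fails for general norms. Let $x$ be standard Gaussian, let $y=\operatorname{sgn}(x_1)$, and let the adversary add any point of the segment between $\pm(a,a^2,0,\ldots,0)$. As $a\to\infty$, every classifier that uses only $x_1$ has adversarial risk at least $1/2-o(1)$. Yet $\operatorname{sgn}(x_1-x_2/a)$ has adversarial risk below $1/a$. A robust classifier may therefore need directions that carry no information about the label.

We search over a convex set of feature matrices instead. After a normalization, the effect of the adversary on a classifier $g(Wx)$ is described by one of finitely many polytopes, and the matrices compatible with a given polytope form a convex set. Near this set we find a matrix $W$ such that the optimal features $W^*x$ behave like $Wx$ plus independent noise. Fixing the noise at its best value changes only the biases of $g$, which gives the adversary no additional power.

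**Contributions:** We give a proper agnostic learner with adversarial risk at most $\mathrm{OPT}+\epsilon$ for fixed-size ReLU networks and other piecewise convex classifiers (Theorem 2). To our knowledge, no polynomial-time algorithm with this guarantee was known for these nonlinear classes, even for Gaussian inputs and $\ell_\infty$ perturbations. When the perturbation set contains a ball of constant radius, the learner can compete with *all* functions of $k$ linear features. We also show that approximating the dual norm is necessary, even for improper learning of halfspaces (Theorem 3).

## 2 Adversarial agnostic learning with log-concave inputs

In this section, we define the learning problem and state the facts about log-concave distributions that we use.

| Symbol | Usage |
|---|---|
| $[m]$ | Set of labels |
| $\mathcal B\subset\mathbb R^d$ | Perturbation set: compact, convex and origin-symmetric |
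| $\mathbb D$ | Euclidean unit ball of the relevant space |
| $\mathcal G$ | Class of links $\mathbb R^k\to[m]$ |
| $\mathcal H$ | Class of hypotheses $x\mapsto g(Wx)$ |
| $C,c$ | Positive universal constants, which may change between uses |

There is an unknown distribution $P$ on $\mathbb R^d\times[m]$. The input $x$ has a log-concave density with covariance $\Sigma$, and nothing is assumed about the label $y$. The learner receives independent, unperturbed samples.

**Definition 1 (Adversarial risk).** For a Borel classifier $h$,
$$L(h,\mathcal B)=\Pr[\exists\,\delta\in\mathcal B: h(x+\delta)\ne y].$$
The event is analytic, hence universally measurable.

**Definition 2 (Link classes).** A *link class* is a set $\mathcal G$ of Borel maps $\mathbb R^k\to[m]$ that is closed under precomposition with affine maps of $\mathbb R^k$. For $d\ge k$ it defines
$$\mathcal H=\{x\mapsto g(Wx): g\in\mathcal G,\ W\in\mathbb R^{k\times d}\}.$$
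It is *piecewise convex* if each $g\in\mathcal G$ is constant on the parts of some partition of $\mathbb R^k$ into at most $m$ convex sets.

We use one parameter $m$ to bound both labels and pieces. Linear classifiers with $k$ classes have $m=k$, intersections of $k$ halfspaces have $m=k+1$, and Boolean functions of $k$ halfspaces have $m=2^k$. For a ReLU architecture with $k$ first-layer units, $n$ hidden units in total and an argmax over $n'$ outputs, we can take $m=n'2^n$. In each case $\mathcal H$ is the corresponding class on $\mathbb R^d$, with unrestricted weights.

By affine closure, every $h\in\mathcal H$ can be written as $g(Ux)$, where $U$ has orthonormal rows.

**Definition 3 (Attack oracle).** Let $\|w\|_{\mathcal B^*}=\max_{\delta\in\mathcal B}w\cdot\delta$. An *attack oracle of accuracy $\zeta$* takes $w$ and returns $\delta\in\mathcal B$ with $w\cdot\delta\ge\|w\|_{\mathcal B^*}/(1+\zeta)$.

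For $\ell_p$ balls, an exact oracle has a closed form. We measure the size of $\mathcal B$ by
$$\rho=\max\Big\{1,\ \max_{\delta\in\mathcal B}\|\Sigma^{-1/2}\delta\|\Big\}.$$
For isotropic inputs and an $\ell_p$ ball of radius at most one, $\rho\le\sqrt d$. Running times count samples, oracle calls and real arithmetic. We treat elementary functions and singular value decompositions as exact, at polynomial cost.

The input is *$\sigma$-subgaussian*, for $\sigma\ge1$, if every centered linear form $Z$ in $x$ satisfies $\|Z\|_{L^j}\le\sigma\sqrt j\,\|Z\|_{L^2}$ for all $j\ge2$. This assumption is optional and only improves the running time.

Linear images of log-concave vectors are log-concave. We also use three facts about a log-concave vector $z\in\mathbb R^n$ with density $p$.

- **(F1)** If $\operatorname{Cov}z\preceq I$ and $\|v\|\le1$, then $\mathbb E\exp(|v\cdot(z-\mathbb Ez)|/C_0)\le2$, where $C_0\ge1$ is universal [20].
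- **(F2)** If $\operatorname{Cov}z\preceq I$, then $\operatorname{Var}q(z)\le C\log(2n)\,\mathbb E\|\nabla q(z)\|^2$ for every polynomial $q$. This is Klartag's bound on the Poincaré constant [14].
- **(F3)** If $\operatorname{Cov}z\succeq I/4$ and $\|a-\mathbb Ez\|\le1/18$, then $p(a)\ge e^{-Cn}\sup p$ [20, Theorem 5.14].

We call $P$ *well-conditioned* if $\|\mathbb Ex\|\le1$ and $I/4\preceq\Sigma\preceq I$. In that case $\mathcal B\subseteq\rho\mathbb D$.

This can always be arranged. Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and covariance of $\operatorname{poly}(d)$ samples. By (F1) and Chebyshev's inequality, the map $x\mapsto(2\hat\Sigma)^{-1/2}(x-\hat\mu)$ makes $P$ well-conditioned with probability $0.99$. We apply its linear part to $\mathcal B$ and transform oracle queries accordingly. This preserves $\mathcal H$, the risks, $\rho$ and $\sigma$.

## 3 Feature matrices and learning with tolerance

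In this section, we learn against $\mathcal B$ while competing with hypotheses that face the slightly larger set
$$\mathcal B_\tau=(1+\tau)(\mathcal B+\tau\mathbb D).$$
This is a form of the tolerant learning of [3]. Section 4 removes the tolerance. Throughout, $P$ is well-conditioned, $\tau\in(0,1)$ is rational, $\zeta=\tau/10$ and $\Lambda=k/\tau$.

### 3.1 Normalized hypotheses

The adversary affects $g(Wx)$ only through the set $W\mathcal B\subset\mathbb R^k$. For a halfspace this set is an interval, and Cullina et al. [6] remove the dependence on $\mathcal B$ by scaling the weights to have dual norm one. For $k>1$ the shape matters as well, but after scaling we need only finitely many shapes.

For a polytope $Q\supseteq\mathbb D$, define
$$Q_j=(1+j\zeta)Q,\qquad \mathcal K_Q=\{W:\|W\|_F\le\Lambda,\ W\mathcal B\subseteq Q\}.$$
Then $Q_j+\zeta\mathbb D\subseteq Q_{j+1}$. The set $\mathcal K_Q$ is convex and contains $0$.

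**Lemma 1.** *There is a finite family $\mathcal Q$ of rational polytopes containing $\mathbb D$, depending only on $k$ and $\tau$, with the following property. Every $h\in\mathcal H$ can be written as $g^*(W^*x)$, with $g^*\in\mathcal G$, so that for some $Q\in\mathcal Q$,*
$$W^*\in\mathcal K_Q\qquad\text{and}\qquad Q_6\subseteq W^*\mathcal B_\tau .$$

*Proof.* Write $h(x)=g(Ux)$ with orthonormal rows. By John's theorem, there is an invertible linear map $\Phi$ such that $J=\Phi U(\mathcal B+\tau\mathbb D)$ satisfies $\mathbb D\subseteq J\subseteq\sqrt k\,\mathbb D$. Put $W^*=\Phi U$ and $g^*=g\circ\Phi^{-1}$. Since $\tau\Phi\mathbb D\subseteq J$, the operator norm of $\Phi$ is at most $\sqrt k/\tau$. Hence $\|W^*\|_F\le\Lambda$.

Let $Q$ be the convex hull of the points of $(\zeta/k)\mathbb Z^k$ in $(1+\zeta)J$. Each point of $J$ lies in a grid cube whose vertices belong to $J+\zeta\mathbb D\subseteq(1+\zeta)J$. Thus $W^*\mathcal B\subseteq J\subseteq Q$. Also,
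$$Q_6\subseteq(1+6\zeta)(1+\zeta)J\subseteq(1+\tau)J=W^*\mathcal B_\tau.$$
Take $\mathcal Q$ to consist of those convex hulls of sets of grid points in $2\sqrt k\,\mathbb D$ that contain $\mathbb D$. ∎

The attack oracle lets us enforce the constraint $W\mathcal B\subseteq Q$ approximately, using the relaxation method [1].

**Lemma 2.** *Given $W$ and an oracle of accuracy $\zeta$, we can compute a matrix $W'=\operatorname{Repair}(W)$ such that $\|W'\|_F\le\Lambda$, $W'\mathcal B\subseteq Q_3$, and*
$$\|W'-V\|_F\le\|W-V\|_F\quad\text{for all }V\in\mathcal K_Q.$$
*This takes at most $1+\rho^2\|W\|_F^2/\zeta^2$ rounds, each with one oracle call per facet of $Q$.*

*Proof.* Write the facets of $Q$ as $u\cdot z\le1$. Since $Q\supseteq\mathbb D$, we have $\|u\|\le1$.

In each round, query the oracle at $W^Tu$ for every $u$. If some answer $\delta$ has $u\cdot W\delta>1+\zeta$, project $W$ onto the halfspace $\{V:u\cdot V\delta\le1\}$ and start a new round. This halfspace contains $\mathcal K_Q$, and in particular $0$. Its distance from $W$ exceeds $\zeta/\rho$, so $\|W\|_F^2$ decreases by at least $\zeta^2/\rho^2$.

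When there is no such answer, $\|W^Tu\|_{\mathcal B^*}\le(1+\zeta)^2\le1+3\zeta$ for every $u$. Hence $W\mathcal B\subseteq Q_3$. Finish by projecting onto the Frobenius ball of radius $\Lambda$, which only scales $W$ down. Every step is a projection onto a convex set containing $\mathcal K_Q$, so no step increases the distance to a point of $\mathcal K_Q$. ∎

### 3.2 Directions of dependence

We next show that a bounded random variable is almost independent of every linear form that avoids a short list of directions. Directions are extracted from singular vectors of moment tensors, as in [9]. The bound (F2) grows with the dimension, so we repeat the extraction until the length of the list no longer depends on $d$.

For complex random variables, we write $\operatorname{Cov}(X,Y)=\mathbb EXY-\mathbb EX\,\mathbb EY$.

**Lemma 3.** *Let $T\ge1$ and $\eta,\nu\in(0,1)$, and let $f\in[-1,1]$ be a random variable that is sampled jointly with $x$. We can compute a list of at most $N$ unit vectors such that, with probability $1-\nu$, the following holds for all $r$ with $\|r\|\le T$:*
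$$|\operatorname{Cov}(f,e^{ir\cdot x})|>\eta\quad\Longrightarrow\quad |v\cdot r|>\beta\ \text{ for some listed }v.$$
*The time is $Fd^{O(K)}/\nu$, where $K=e^{O(T)}\log(2/\eta)$. For $\sigma$-subgaussian inputs we can take $K=O(\sigma^2T^2+\log(2/\eta))$. The numbers $N$, $F$ and $\beta\in(0,1]$ depend only on $T,\eta,K$.*

*Proof.* Define the Appell polynomials $H_j(x)$, which take values in the symmetric tensors of order $j$, by the expansion at $\theta=0$
$$\frac{e^{\theta\cdot x}}{\mathbb Ee^{\theta\cdot x}}=\sum_{j\ge0}\langle H_j(x),\theta^{\otimes j}\rangle.\tag{1}$$
Put $A_j=\mathbb E[fH_j(x)]$. For a tensor $A$ of order $j$, write $A(r)=\langle A,r^{\otimes j}\rangle$.

*Step 1: the first $K$ tensors control the covariance.* We show that there is $\alpha\in(0,1]$, depending only on $T,\eta,K$, such that for $\|r\|\le T$,
$$\max_{1\le j\le K}|A_j(r)|\le\alpha\quad\Longrightarrow\quad|\operatorname{Cov}(f,e^{ir\cdot x})|\le\eta.\tag{2}$$

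Let $Z=r\cdot(x-\mathbb Ex)$ and $G(s)=\mathbb E[(f-\mathbb Ef)e^{sZ}]$. The covariance has modulus $|G(i)|$. With $a=1/(C_0T)$, fact (F1) shows that $G$ is analytic and bounded by $4$ on the strip $|\operatorname{Re}s|<a$.

The left side of (1) is unchanged by centering $x$. Hence, near zero,
$$G(s)=\mathbb Ee^{sZ}\cdot\sum_{j\ge1}A_j(r)s^j.$$
The $j$th Taylor coefficient of $\mathbb Ee^{sZ}$ has modulus at most $2a^{-j}$. Under the hypothesis of (2), the coefficients of $G$ up to order $K$ therefore have modulus at most $2K\alpha a^{-K}$.

The map $\omega(u)=(4a/\pi)\arctan u$ takes the unit disk onto the strip. It satisfies $\omega(0)=0$ and $\omega(it)=i$ for $t=\tanh(\pi/(4a))$. Note that $1-t\ge e^{-\pi/(2a)}$.

By Cauchy's estimate, all Taylor coefficients of $G\circ\omega$ have modulus at most $4$. At $u=it$, the terms of order above $K$ contribute at most $4t^{K+1}/(1-t)$. This is at most $\eta/2$ for $K=e^{O(T)}\log(2/\eta)$. The remaining terms form a fixed linear combination of the coefficients of $G$ up to order $K$. They contribute at most $\eta/2$ once $\alpha$ is small enough.

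For subgaussian inputs, expand $e^{iZ}$ directly. The remainder after order $K$ contributes at most
$$\frac{2\,\mathbb E|Z|^{K+1}}{(K+1)!}\le2\Big(\frac{e\sigma T}{\sqrt{K+1}}\Big)^{K+1}\le\frac\eta2$$
for the stated $K$. The first $K$ terms are again controlled by $\alpha$. This proves (2).

*Step 2: restrictions have small norm.* We show that for every subspace $E$ of dimension $n\ge1$,
$$\|A_j|_E\|_F\le(C\log 2n)^{j/2}.\tag{3}$$
Taking $\theta\in E$ in (1) shows that $A_j|_E$ is the tensor obtained from the projection of $x$ onto $E$. So we may assume that $x\in\mathbb R^n$.

We iterate the Poincaré inequality, as in [16]. Taking expectations in (1) gives $\mathbb EH_j=0$ for $j\ge1$. Differentiating (1) gives
$$\partial_{x_l}\langle H_j,Y\rangle=\langle H_{j-1},Y_l\rangle,$$
where $Y_l$ is the $l$th slice of $Y$. This holds first for $Y=\theta^{\otimes j}$, and then by linearity for all symmetric $Y$. By (F2) and induction from $H_0=1$,
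$$\mathbb E\langle H_j,Y\rangle^2\le C\log(2n)\sum_l\mathbb E\langle H_{j-1},Y_l\rangle^2\le(C\log2n)^j\|Y\|_F^2.$$
Applying Cauchy–Schwarz to $\|A_j\|_F^2=\mathbb E[f\langle H_j,A_j\rangle]$ proves (3).

*Step 3: estimation.* Let $\alpha'=\alpha/(3T^K)$. For $j\le K$, each entry of $A_j$ is a polynomial in expectations of monomials in $x$ of degree at most $K$, possibly multiplied by $f$. Only the coordinates that index the entry occur, so the size and coefficients of this polynomial are bounded in terms of $K$. By (F1), so are the means and variances of the monomials.

By Chebyshev's inequality and a union bound, substituting empirical averages over $Fd^{O(K)}/\nu$ samples gives symmetric tensors with
$$\|\hat A_j-A_j\|_F\le\alpha'\quad\text{for all }1\le j\le K,$$
with probability $1-\nu$. On this event, after increasing $C$, every $n$-dimensional restriction of $\hat A_j$ has norm at most $(C\log2n)^{K/2}$.

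*Step 4: repeated dimension reduction.* Choose $n_0$ so that $7Kn_0^{-1/4}\le\alpha'$ and $\sqrt n\,(C\log2n)^K\le n/2$ for all $n>n_0$.

Fix $j$ and start with $E=\mathbb R^d$. While $n=\dim E>n_0$, flatten $\hat A_j|_E$ into an $n\times n^{j-1}$ matrix. Replace $E$ by the span $E'$ of the left singular vectors with singular value above $n^{-1/4}$. The norm bound gives
$$\dim E'\le\sqrt n\,(C\log2n)^K\le n/2.$$
(If the dimension fails to halve, the estimation has failed and we return an empty list.)

For $u\in E\cap\mathbb D$, replace $u$ by its projection $\Pi_{E'}u$ in one argument of the tensor at a time. By symmetry, each replacement changes the value by at most $n^{-1/4}$. Thus
$$|\hat A_j(u)-\hat A_j(\Pi_{E'}u)|\le Kn^{-1/4}.$$
The dimensions at least halve, so these errors sum to at most $Kn_0^{-1/4}/(1-2^{-1/4})\le\alpha'$. The final space $E_j$ has dimension at most $n_0$, and for all $u\in\mathbb D$,
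$$|A_j(u)|\le2\alpha'+(C\log2n_0)^{K/2}\,\|\Pi_{E_j}u\|.$$

List orthonormal bases of $E_1,\ldots,E_K$, and set $\beta=\alpha'n_0^{-1/2}(C\log2n_0)^{-K/2}$. Suppose $|v\cdot r|\le\beta$ for every listed $v$. Taking $u=r/T$ gives $|A_j(r)|\le3\alpha'T^K=\alpha$, and (2) completes the proof. ∎

### 3.3 Searching for the feature matrix

We now combine Lemmas 2 and 3. If the residual $(W^*-W)x$ depends noticeably on $(Wx,y)$, then one of a bounded number of steps moves $W$ closer to $W^*$.

**Lemma 4.** *Fix $Q\in\mathcal Q$, a finite set $\Theta\subset\mathbb R^k$, and $\eta,\nu\in(0,1)$. Let $T=\Lambda\max\{1,\max_{\theta\in\Theta}\|\theta\|\}$, and take $K$ from Lemma 3 with parameters $T$ and $\eta/2$. In time $F\rho^2d^{O(K)}$ we can compute a list of at most $F$ matrices, where $F$ depends only on the fixed parameters and on $m$ and $K$. Each listed $W$ satisfies $\|W\|_F\le\Lambda$ and $W\mathcal B\subseteq Q_3$.*

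*With probability $1-\nu$, for every $W^*\in\mathcal K_Q$ there is a listed $W$ with $\|W^*-W\|_F\le\Lambda$ and*
$$\Big|\mathbb E\big[\mathbf 1_{y=\ell}\,e^{i\theta\cdot W^*x}\big]-\mathbb E\big[\mathbf 1_{y=\ell}\,e^{i\theta\cdot(Wx+\xi)}\big]\Big|\le\eta\quad\text{for all }\ell\in[m],\ \theta\in\Theta.\tag{4}$$
*Here $\xi$ has the law of $(W^*-W)x$ and is independent of $(x,y)$.*

*Proof.* Take $\beta$ from Lemma 3 and put $\gamma=\beta/T$. We build a tree of depth $\lceil\Lambda^2/\gamma^2\rceil$ with root $W=0$.

At a node $W$, for each label $\ell$ and each nonzero $\theta\in\Theta$, apply Lemma 3 with fresh samples to
$$f=\mathbf 1_{y=\ell}\cos(\theta\cdot Wx)\qquad\text{and}\qquad f=\mathbf 1_{y=\ell}\sin(\theta\cdot Wx).$$
For each returned vector $v$, create the two children $\operatorname{Repair}(W\pm\gamma\,\theta v^T/\|\theta\|)$. Output all nodes. The size of the tree is bounded independently of $d$ and $\rho$. So within the stated time we can make all calls succeed with total probability $1-\nu$.

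Fix $W^*\in\mathcal K_Q$, and consider a node with $\|W^*-W\|_F\le\Lambda$. Let $r=(W^*-W)^T\theta$, so that $\|r\|\le T$. The difference in (4) equals
$$\operatorname{Cov}\big(\mathbf 1_{y=\ell}\,e^{i\theta\cdot Wx},\ e^{ir\cdot x}\big).$$
If (4) fails, then $\theta\ne0$ and one of the two functions $f$ has covariance of modulus above $\eta/2$ with $e^{ir\cdot x}$. Hence some returned $v$ satisfies $|\theta\cdot(W^*-W)v|>\beta$.

For the appropriate sign, $Y=\pm\theta v^T/\|\theta\|$ has $\|Y\|_F=1$ and $\langle Y,W^*-W\rangle>\gamma$. By Lemma 2, the corresponding child $W'$ satisfies
$$\|W^*-W'\|_F^2\le\|W^*-W-\gamma Y\|_F^2<\|W^*-W\|_F^2-\gamma^2.$$
The squared distance at the root is at most $\Lambda^2$. Following such children must therefore reach a node satisfying (4) before the last level. ∎

It remains to choose the link and to turn (4) into a bound on the risk.

**Theorem 1 (Learning with tolerance).** *Fix a link class $\mathcal G$ and $\epsilon,\tau\in(0,1)$. There is an algorithm that, given samples from a well-conditioned $P$ and an attack oracle of accuracy $\tau/10$, returns with probability $0.95$ a hypothesis $\hat h\in\mathcal H$ with*
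$$L(\hat h,\mathcal B)\le\inf_{h\in\mathcal H}L(h,\mathcal B_\tau)+\epsilon.$$
*Its running time is $F\rho^2d^{O(K)}$, where $F$ depends only on the fixed parameters and $K=\exp(\operatorname{poly}(km/(\tau\epsilon)))$. For $\sigma$-subgaussian inputs, with $\sigma$ fixed, we can take $K=\operatorname{poly}(\sigma km/(\tau\epsilon))$.*

*Proof.* We prove the bound with $8\epsilon$ in place of $\epsilon$. Let $R=2\Lambda/\sqrt\epsilon$. Any $V$ with $\|V\|_F\le\Lambda$ has $\mathbb E\|Vx\|^2\le2\Lambda^2$, so
$$\Pr[\|Vx\|>R]\le\epsilon.\tag{5}$$

*A finite table of links.* Let $\Gamma$ be a finite rational $\zeta$-net of $R\mathbb D\subset\mathbb R^k$. Write $[z]$ for the nearest net point to $z$, with ties broken in a fixed order.

For $Q\in\mathcal Q$, call $\kappa\subseteq\Gamma\times[m]$ *realizable* if some $g\in\mathcal G$ equals $\ell$ on all of $q+Q_4$ for every $(q,\ell)\in\kappa$. Thus $\kappa$ records values of a corrupted hypothesis, in the sense of [6], on the net. Fix one such link $g_\kappa$ for each $Q$ and each realizable $\kappa$.

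This table is finite and does not depend on $d$, $P$ or $\mathcal B$, so it can be built into the algorithm. For the examples in Section 2 it can be computed by quantifier elimination over the reals. For the class of all links, $\kappa$ is realizable exactly when polytopes with different labels are disjoint.

For a matrix with $W\mathcal B\subseteq Q_3$, define the *certified accuracy*
$$\operatorname{acc}(W,\kappa)=\Pr\big[\|Wx\|\le R\ \text{ and }\ ([Wx],y)\in\kappa\big].$$
On this event, $Wx+W\mathcal B\subseteq[Wx]+Q_4$. Therefore
$$L(g_\kappa\circ W,\mathcal B)\le1-\operatorname{acc}(W,\kappa).\tag{6}$$

*The algorithm.* Set
$$n=\Big\lceil\frac{CkR}{\zeta\epsilon}\Big\rceil,\qquad\Theta=\frac{\pi}{3R}\{-n,\ldots,n\}^k,\qquad\eta=\frac{\epsilon}{m|\Theta|}.$$
For every $Q\in\mathcal Q$, run Lemma 4 with $\nu=0.01/|\mathcal Q|$. Using fresh samples, estimate $\operatorname{acc}(W,\kappa)$ to within $\epsilon$ for every listed $W$ and every $\kappa$ realizable for the same $Q$. By Hoeffding's inequality, a constant number of samples makes all estimates correct with probability $0.99$. Return the hypothesis $g_\kappa\circ W$ with the largest estimate.

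Here $T=O(k^{5/2}/(\tau^2\epsilon))$, and $\log(1/\eta)$ is polynomial in $km/(\tau\epsilon)$. This gives the stated running time.

*A good candidate exists.* Fix $h\in\mathcal H$. Take $g^*,W^*,Q$ from Lemma 1, and $W,\xi$ from Lemma 4. Define
$$S_\ell=\{z: g^*=\ell\text{ on all of }z+Q_6\}.$$
Since $Q_6\subseteq W^*\mathcal B_\tau$, we have $\Pr[W^*x\in S_y]\ge1-L(h,\mathcal B_\tau)$.

Let
$$\phi_\ell(z)=\max\{0,\ 1-\operatorname{dist}(z,S_\ell\cap R\mathbb D)/\zeta\},$$
with $\phi_\ell=0$ if the set is empty. This function is supported in $2R\mathbb D$. Let $\tilde\phi_\ell$ be its periodic extension from $[-3R,3R]^k$, which is $1/\zeta$-Lipschitz and takes values in $[0,1]$.

The Jackson kernel for period $6R$ is a probability density, is a trigonometric polynomial of degree at most $n$, and has first absolute moment $O(R/n)$. Convolve $\tilde\phi_\ell$ with it in each coordinate. The result is uniformly within $O(kR/(\zeta n))\le\epsilon$ of $\tilde\phi_\ell$. Its frequencies lie in $\Theta$ and its coefficients have modulus at most one. So (4) gives
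$$|\mathbb E\tilde\phi_y(W^*x)-\mathbb E\tilde\phi_y(Wx+\xi)|\le2\epsilon+m|\Theta|\eta=3\epsilon.$$

Applying (5) to $W^*$, and then to $W$ and $W^*-W$, we obtain
$$\begin{aligned}
1-L(h,\mathcal B_\tau)&\le\mathbb E\tilde\phi_y(W^*x)+\epsilon\\
&\le\mathbb E\tilde\phi_y(Wx+\xi)+4\epsilon\\
&\le\mathbb E\big[\phi_y(Wx+\xi)\,\mathbf 1_{\|Wx\|\le R}\big]+6\epsilon.
\end{aligned}$$
Because $\xi$ is independent of $(x,y)$, there is a fixed $b\in\mathbb R^k$ with
$$\Pr\big[\|Wx\|\le R,\ \phi_y(Wx+b)>0\big]\ge1-L(h,\mathcal B_\tau)-6\epsilon.$$

The translated link $g_b=g^*(\cdot+b)$ belongs to $\mathcal G$. On the last event, $Wx+b$ is within $\zeta$ of $S_y$. So $g_b=y$ on $Wx+Q_5$, which contains $[Wx]+Q_4$. Hence the realizable set
$$\kappa=\{(q,\ell)\in\Gamma\times[m]: g_b=\ell\text{ on all of }q+Q_4\}$$
has $\operatorname{acc}(W,\kappa)\ge1-L(h,\mathcal B_\tau)-6\epsilon$. Selecting by the estimates loses at most another $2\epsilon$, and (6) finishes the proof. ∎

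## 4 The optimal adversarial risk of neural networks

In this section, we remove the tolerance. We first bound the mass of two kinds of thin shells. A perimeter bound of the order in part (a) is due to Livshyts [19], and part (b) adapts Kneser's inequality for parallel sets [15].

**Lemma 5.** *Let $\mu$ be a log-concave distribution on $\mathbb R^k$ with covariance at least $I/4$.*

*(a) For convex $E$ and $s>0$, we have $\mu((E+s\mathbb D)\setminus E)\le Ck^2s$.*

*(b) Let $A$ be compact, and let $J\subseteq R\mathbb D$ be a symmetric convex body, where $R\ge1$. For $\lambda>0$,*
$$\mu\big((A+(1+\lambda)J)\setminus(A+J)\big)\le CkR\lambda.$$

*Proof.* Let $p$ be the density and $\bar z$ the mean, and put $p_s(z)=\sup_{\|v\|\le s}p(z+v)$. Suppose $s\le1/(36k)$ and set $t=18s$.

For $\|v\|\le s$, the point $a=\bar z-(1-t)v/t$ is within $1/18$ of $\bar z$. Log-concavity and (F3) give
$$p((1-t)z+t\bar z)\ge p(z+v)^{1-t}p(a)^t\ge e^{-Ckt}p(z+v).$$
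Taking the supremum over $v$ and integrating,
$$\int(p_s-p)\le e^{Ckt}(1-t)^{-k}-1\le Cks.\tag{7}$$
Both claims are trivial unless their right sides are small, so we may use (7).

(a) Adding the segment $[-s,s]e_j$ to a convex set adds length at most $2s$ on each line parallel to $e_j$. The added mass on that line is at most $2s$ times the supremum of $p$ there. This is at most the integral of $p_s-p$ along the line, because every nonempty superlevel set of $p$ on the line is an interval that grows by at least $2s$. So one segment adds mass at most $Cks$. Adding all $k$ coordinate segments in turn covers $E+s\mathbb D$.

(b) Choose a finite $A_0\subseteq A$ with $A\subseteq A_0+\lambda J$. Then $A+(1+\lambda)J\subseteq A_0+(1+2\lambda)J$. Partition the latter set according to the nearest point of $A_0$ in the norm with unit ball $J$, breaking ties in a fixed order. By the triangle inequality, each cell is star-shaped about its site.

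Shrink each cell toward its site by the factor $1/(1+2\lambda)$. The images are disjoint and lie in $A+J$, and no point moves by more than $2\lambda R$. By a change of variables and (7),
$$\mu(A_0+(1+2\lambda)J)\le(1+2\lambda)^k\int_{A+J}p_{2\lambda R}\le\mu(A+J)+CkR\lambda.\qquad∎$$

**Theorem 2 (Optimal adversarial risk).** *Fix $\epsilon\in(0,1)$ and a link class $\mathcal G$. Suppose that either*

*(a) $\mathcal G$ is piecewise convex, in which case we set $r_0=1$, or*

*(b) $\mathcal G$ contains all Borel links and $\mathcal B\supseteq r_0\Sigma^{1/2}\mathbb D$ for a fixed $r_0\in(0,1]$.*

*There is an algorithm that, given samples from any $P$ with log-concave inputs and an attack oracle of accuracy $c\,r_0\epsilon^2/(mk^3)$, returns with probability $0.9$ a hypothesis $\hat h\in\mathcal H$ with*
$$L(\hat h,\mathcal B)\le\inf_{h\in\mathcal H}L(h,\mathcal B)+\epsilon.$$
*Its running time is $F\rho^2d^{O(K)}$, where $F$ depends only on the fixed parameters and $K=\exp(\operatorname{poly}(km/(r_0\epsilon)))$. For $\sigma$-subgaussian inputs we can take $K=\operatorname{poly}(\sigma km/(r_0\epsilon))$.*

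*Proof.* Make $P$ well-conditioned, and let $\tau$ be a sufficiently small rational number of order $r_0\epsilon^2/(mk^3)$. We show that for each $h\in\mathcal H$ there is $h'\in\mathcal H$ with
$$L(h',\mathcal B_\tau)\le L(h,\mathcal B)+\epsilon.\tag{8}$$
The result then follows from Theorem 1 after rescaling $\epsilon$.

Write $h(x)=g(Ux)$ with orthonormal rows, and put $z=Ux$ and $R=4\sqrt{k/\epsilon}$. Lemma 5 applies to the law of $z$, and $\Pr[\|z\|>R]\le\epsilon/8$.

(a) Let $A_1,\ldots,A_m$ be the pieces of $g$, and define the convex sets $E_j=A_j+U\mathcal B$. The classifier $h$ fails against $\mathcal B$ exactly when $z\in E_j$ for a piece whose label is not $y$.

Take $h'(x)=h(x/(1+\tau))$. It fails against $\mathcal B_\tau$ exactly when $z/(1+\tau)\in E_j+\tau\mathbb D$ for such a piece. If $\|z\|\le R$, this implies $z\in E_j+\tau(1+R)\mathbb D$. By Lemma 5(a), the risk increases by at most
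$$\epsilon/8+Cmk^2\tau(1+R)\le\epsilon.$$

(b) Let $J_0=U\mathcal B$, which contains $(r_0/2)\mathbb D$. With $\lambda=5\tau/r_0$, we have $U\mathcal B_\tau\subseteq(1+\lambda)J_0$. By inner regularity, there are compact sets $S_\ell\subseteq R\mathbb D$ such that $g=\ell$ on $S_\ell+J_0$ and
$$\Pr[z\in S_y]\ge1-L(h,\mathcal B)-\epsilon/2.$$

Let $A_\ell=\bigcup_{\ell'\ne\ell}S_{\ell'}$. The set $S_\ell$ is disjoint from $A_\ell+2J_0$, since otherwise some midpoint would receive two labels. Define
$$S'_\ell=S_\ell\setminus\big(A_\ell+2(1+\lambda)J_0\big).$$
The sets $S'_\ell+(1+\lambda)J_0$ are disjoint and $\sigma$-compact. So there is a Borel link $g'$ equal to $\ell$ on the $\ell$th of them. The classifier $h'=g'\circ U$ withstands $\mathcal B_\tau$ whenever $z\in S'_y$.

Let $J=2J_0\cap2R\mathbb D$. Since $S_\ell$ and $A_\ell$ lie in $R\mathbb D$,
$$S_\ell\setminus S'_\ell\subseteq(A_\ell+(1+\lambda)J)\setminus(A_\ell+J).$$
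By Lemma 5(b), these sets have total mass at most $CmkR\lambda\le\epsilon/2$. This proves (8). ∎

The output also carries a certificate. Whenever $\|Wx\|\le R$ and $([Wx],\ell)\in\kappa$, the prediction is $\ell$ on all of $x+\mathcal B$. The proofs show that this certified accuracy is itself within $\epsilon$ of the best adversarial accuracy in $\mathcal H$.

## 5 The dual norm cannot be avoided

We have shown that attacking linear classifiers is enough to train small networks optimally. Here we show that any learner, even an improper one designed for a particular norm, can be used to approximate the value of that attack.

**Theorem 3.** *Let $\mathcal B=\mathcal B_d$ satisfy $M^{-1}\mathbb D\subseteq\mathcal B\subseteq M\mathbb D$ for a known $M=2^{\operatorname{poly}(d)}$. Suppose that for every fixed $\epsilon$, some learner runs in time $\operatorname{poly}(d,\rho)$ on log-concave inputs. Suppose that with probability $0.9$ it returns an efficiently evaluable classifier whose adversarial risk exceeds that of the best halfspace by at most $\epsilon$. Then for every fixed $\zeta>0$, the value $\|w\|_{\mathcal B^*}$ can be approximated within a factor $1+\zeta$ in randomized polynomial time.*

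*Proof.* Let $\|w\|=1$. Let $s\le4M$ be a scale for which $t=\|w\|_{\mathcal B^*}/s\le1/4$. We first show how to estimate $t$ to within $O(\epsilon)$.

Draw $Z$ uniformly from $[-1,1]$. Set $y=-1$ if $Z\le0$. If $Z>0$, set $y=1$ with probability $3/4$ and $y=-1$ otherwise. Let $G$ be an independent standard Gaussian in $w^\perp$, and put
$$x=sZw+VG,\qquad V=4M^3/\epsilon.$$
This input is log-concave and has $\rho=1$. The halfspace $w\cdot x>st$ has adversarial accuracy $a^*=7/8-3t/4$.

Consider first a classifier on the real line, with input $Z$ and perturbations in $[-t,t]$. Write the length of the subset of $[-1,1]$ that it labels $-1$ as $1+t+\Delta$. We claim that its adversarial accuracy $a$ satisfies
$$a\le a^*-|\Delta|/20.\tag{9}$$

Let $S_\pm\subseteq[-1,1]$ be the points whose whole neighborhood is labeled $\pm1$. If either set is empty, then $2a\le5/4\le2a^*-1/8$. Since $|\Delta|\le5/4$, this gives (9).

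Otherwise, take a point of $S_+$ and the nearest point to it in the closure of $S_-$. They are at least $2t$ apart. The open interval of length $t$ between them that adjoins the second point is labeled $-1$ and is disjoint from $S_-$. Hence $|S_-|\le1+\Delta$. Symmetrically, $|S_+|\le1-2t-\Delta$. Then
$$2a\le\min\Big\{|S_-|,\ \tfrac34+\tfrac14|S_-|\Big\}+\tfrac34|S_+|\le2a^*-|\Delta|/4,$$
which proves (9).

Now let $\delta^*\in\mathcal B$ maximize $w\cdot\delta$, and put $x'=Z\delta^*/t+VG$. Given $(Z,y)$, the vectors $x$ and $x'$ are Gaussians on the same hyperplane. Their means differ by at most $M/t\le4M^3$. So $(x,y)$ and $(x',y)$ are within $\epsilon$ in total variation.

The learner's output $h$ therefore has adversarial accuracy at least $a^*-2\epsilon$ on $(x',y)$. Given $G$, the input $x'$ moves along a line, and multiples of $\delta^*$ can shift $Z$ by any amount in $[-t,t]$. Applying (9) on each such line gives $\mathbb E|\Delta|\le40\epsilon$. Consequently,
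$$\big|\,2\Pr[h(x)=-1]-1-t\,\big|\le42\epsilon.$$
We estimate this probability by sampling, and take a median over repeated runs to make failure unlikely.

Finally, choose $\epsilon$ so that the total estimation error is below $1/50$. Start with $s=4M$, and halve $s$ until the estimate of $t$ exceeds $1/10$. The condition $t\le1/4$ holds throughout, and there are $O(\log 2M)$ rounds. At the end $t\ge0.08$, so the additive error $O(\epsilon)$ is also a relative error $O(\epsilon)$. ∎

For example, let $\mathcal B$ be the convex hull of the rank-one sign matrices. Its dual norm is the $\infty\to1$ operator norm, which is MAX SNP-hard to approximate [2]. An algorithm covering this norm without an oracle would give a randomized approximation scheme for that problem.

## 6 Related work and concluding remarks

### 6.1 Related work

**Sample complexity:** Cullina et al. [6] introduced corrupted hypotheses and bounded the adversarial VC-dimension of halfspaces by $d+1$ for every norm. Montasser et al. [23] showed that all VC classes are robustly learnable by improper rules. These results do not give efficient agnostic algorithms.

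**Distribution-free algorithms:** Montasser et al. [22] learn robust halfspaces from a separation oracle in the realizable case, and against $\ell_p$ perturbations under random label noise. They show that approximate separation is necessary for evaluating the adversarial loss, whereas Theorem 3 concerns learning itself. Diakonikolas et al. [11] handle arbitrary labels with a relaxed margin, in time exponential in the inverse squared margin. Awasthi et al. [5] prove hardness for quadratic classifiers.

**Distribution-specific robust learning:** For halfspaces under isotropic log-concave inputs, Zou et al. [28] obtain risk $O(\mathrm{OPT})$ against $\ell_2$ and $O(d^{1/4}\mathrm{OPT})$ against $\ell_\infty$, under conditions on the radius and the noise. Their algorithm is much faster than ours. Lange and Vasilyan [18] learn halfspaces improperly with small error and small Euclidean boundary volume. Lange et al. [17] extend this guarantee to broad classes under Gaussian inputs, with no restriction to few features. Both works bound the adversarial risk by the sum of these two quantities, which need not be near the optimum. Awasthi et al. [4] study intersections of halfspaces under Gaussian inputs with noiseless labels.

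**Dimension reduction without an evasion adversary:** Proper agnostic learners under Gaussian inputs are known for halfspaces [9] and functions of halfspaces [25]. Zheng [27] studies proper learning of affine halfspaces under log-concave inputs. Diakonikolas et al. [8] find directions iteratively from moments conditioned on the directions already found, and [10] treats multi-index models under log-concave inputs. Lemma 4 is also iterative, but it keeps the feature matrix near a prescribed convex set, which is what a general norm requires.

### 6.2 Concluding remarks

Under log-concave inputs, an approximation scheme for attacking linear classifiers gives one for the adversarial risk of every fixed ReLU architecture. The algorithm is not practical, since the factor $F$ is very large.

Some growth of the exponent is expected: statistical query algorithms need complexity $d^{\Omega(1/\epsilon^2)}$ even for Gaussian halfspaces with $\mathcal B=\{0\}$ [12]. We do not claim that our exponents are optimal, particularly outside the subgaussian case. A gap also remains between Theorem 2, which uses an approximately optimal attack, and Theorem 3, which recovers only its value.
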